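\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Eo}{\mathbb E^{\circ}}
\newcommand{\Po}{\mathbb P^{\circ}}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Dir}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ch}{\mathrm{Ch}}

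\title{Optimal estimation without degrees in sparse networks\\ visited by random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random walk explores an unknown network, which may be directed and need not follow a parametric model. One records a trait of each visited subject and the ties among these subjects, but no degree and no latent position. We determine how many ties are needed to remove the sampling bias and recover the population mean of the trait. Let $n$ be the sample size and $\lambda$ the typical number of ties of a subject inside the sample. Over networks with bounded mixing time, bounded stationary density and condition number at most $r$, consistent estimation is possible if and only if $\lambda\ge n^{-o(1)}$. Thus most subjects may have no observed tie besides the referrals. If moreover $\lambda=o(\log n)$, the minimax error is
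\[
\Big(\frac{\sqrt r-1}{\sqrt r+1}\Big)^{(1+o(1))\log n/\log(\lambda^{-1}\log n)}.
\]
The rate $n^{-1/2}$ appears when $\lambda$ reaches the order $\log n$. Beyond this order we construct an asymptotically efficient estimator. On positive semidefinite graphons, its variance is at most that of the Volz--Heckathorn estimator computed with the exact degrees. All the upper bounds come from one linear algorithm, for which we give explicit finite-sample guarantees.
\end{abstract}

\tableofcontents

\section{Introduction}

In respondent-driven sampling (RDS, \cite{heckathorn}), a hidden population is surveyed by asking each subject to recruit a contact. Well-connected people are over-represented. The standard correction, due to Volz and Heckathorn \cite{vh}, weights each subject by the inverse of a reported degree. Later estimators improve on it in several directions, but still use degrees \cite{gile,rochrohe}. So does the theory of estimation on graphs by random walks \cite{bop,ch}. There are two difficulties with this. Degrees are misreported, which biases the result \cite{mills}. And when ties are not reciprocated, even exact degrees do not give the sampling probabilities: the corrections proposed for directed networks rest on approximations of the stationary law \cite{lu,malmros}.

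Some surveys also record which subjects know each other. Thompson \cite{thompson} uses these ties to simulate inclusion probabilities, and evaluates the method numerically. Athreya and R\"ollin \cite{ar1,ar2} proved that the graph of ties converges to a biased version of the underlying graphon. Tran and Vo \cite{tv} then asked how much of the population can be recovered from this graph. For a dense stochastic block model (SBM), they estimate the biased model and then correct the class proportions. The correction uses either the latent positions or an algebraic equation, which they credit to a referee. This strategy needs enough ties to learn the network first.

We show that the bias can be removed with far fewer ties, without learning the network, and we find the limit of what is possible. Our framework is that of \cite{ar1,tv}, with no symmetry or block structure imposed.

\begin{definition}\label{def:model}
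A \emph{network} is a standard probability space $(\X,\mu)$ with a measurable kernel $\kappa:\X^2\to[0,1]$ such that $d(z)=\int\kappa(z,y)\mu(dy)>0$ for all $z$. The subjects $X_1,\dots,X_n$ form a Markov chain with transition kernel
\[
P(z,dy)=\frac{\kappa(z,y)\,\mu(dy)}{d(z)},
\]
and the law of the seed $X_1$ is arbitrary. Given the chain, the \emph{ties} $Y_{ji}$, $i\le j-2$, are independent Bernoulli variables with means $\kappa(X_j,X_i)$. A \emph{trait} is a measurable map $f:\X\to[0,1]$. The data are the values $f(X_1),\dots,f(X_n)$ and the ties. The target is
\[
\vartheta=\mu(f)=\int f\,d\mu .
\]
\end{definition}

Here $Y_{ji}=1$ means that subject $j$ counts the earlier subject $i$ among their contacts. For a symmetric kernel on $[0,1]$, the ties and the referrals form the graph $G_n$ of \cite{tv}. An SBM corresponds to a finite $\X$, with $\mu$ the class proportions. Any fixed finite graph, directed or not, is covered by taking $\mu$ uniform on the vertices and $\kappa$ the adjacency matrix.

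Assumption~\ref{hyp} below attaches to a network a density $\rho$ and a condition number $r$. It holds for instance whenever $\rho\le\kappa\le r\rho$. Put
\begin{equation}\label{eq:omega}
\lambda=n\rho,\qquad \omega=\log\frac{\sqrt r+1}{\sqrt r-1}.
\end{equation}
Our main result, Theorem~\ref{th:minimax}, describes the minimax root mean square error $R_n$ as follows.
\[
\begin{array}{c|c}
\text{ties per subject}&R_n\\ \hline
\rule{0pt}{3ex}n^{-1/k}\ll\lambda\ll n^{-1/(k+1)}& e^{-k\omega},\ \text{up to constants independent of }k\\[1ex]
n^{-o(1)}\le\lambda\ll\log n&\exp\Big(-(\omega+o(1))\dfrac{\log n}{\log(\lambda^{-1}\log n)}\Big)\\[2ex]
\lambda\ge C\log n& n^{-1/2},\ \text{up to constants}
\end{array}
\]
The lower bounds already hold for undirected SBMs. For directed networks they hold even if every subject reports an exact number of contacts. Two further theorems complete this picture. Theorem~\ref{th:finite} is an explicit bound at a fixed sample size. Theorem~\ref{th:eff} gives the optimal asymptotic variance when $\lambda\gg\log n$, and an estimator that attains it. We know of no earlier rate of convergence for this nonparametric problem, even on dense undirected networks.

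The method is to read each referral as a choice among the contacts of the recruiter. Any earlier subject whom the recruiter knows could have been chosen instead, and passes some weight to the actual recruit. The law $\mu$ is the equilibrium of these transfers. This balance equation is the one behind the spectral ranking method of Maystre and Grossglauser \cite{mg}, which extends \cite{nos}, and it is related to Vardi's equations for biased samples \cite{vardi}. In those works the choice sets or biasing functions are known. Here we see only their intersections with the sample, which may nearly all be empty. We also borrow Chebyshev approximation and moment matching, as used for support size estimation by Wu and Yang \cite{wy}, and the averaging of Polyak and Juditsky \cite{pj}.

Section~\ref{sec:setting} establishes the balance equation. Section~\ref{sec:algo} presents the algorithm and the estimate on which all the upper bounds rest. Minimax rates are proved in Section~\ref{sec:minimax} and efficiency in Section~\ref{sec:eff}.

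\section{Probabilistic setting}\label{sec:setting}

\subsection{The random walk and the condition number}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mu)$, and $L^2_0$ for a subspace of centered functions. When $P$ has a unique invariant law $m$, we define
\[
s(x)=\int\kappa(z,x)\,m(dz),\qquad
\Dir(\phi,\psi)=\int d(z)\Cov_{P(z,\cdot)}(\phi,\psi)\,m(dz).
\]
Thus $s(x)$ is the probability that a typical subject knows $x$. We abbreviate $\Dir(\phi)=\Dir(\phi,\phi)$ and $v_\phi(z)=\Var_{P(z,\cdot)}(\phi)$. Notice that
\begin{equation}\label{eq:min}
d(z)v_\phi(z)=\min_{c\in\mathbb R}\int\kappa(z,x)(\phi(x)-c)^2\mu(dx).
\end{equation}

\begin{hyp}\label{hyp}
The following hold with parameters $\rho>0$, $r>1$, $M\ge1$ and an integer $T\ge1$.
\begin{itemize}
\item[(a)] $\|P^T(z,\cdot)-P^T(z',\cdot)\|_{\TV}\le1/4$ for all $z,z'$. The invariant law $m$, which then exists and is unique, satisfies $m\le M\mu$.
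\item[(b)] $d\le r\rho$ and $\rho\le s\le r\rho$.
\item[(c)] $\Dir(\phi)\ge\rho\Var_\mu(\phi)$ for all $\phi\in L^2(\mu)$.
\end{itemize}
\end{hyp}

Throughout, $b=r\rho$, and $\tau$ is any number such that
\[
\tau\ge1+2\sum_{t\ge1}\|P^t\|_{L^2_0(m)\to L^2_0(m)}.
\]
One can always take $\tau=6T$. Indeed $P^t-m$ has norm at most $2\cdot4^{-\lfloor t/T\rfloor}$ on $L^\infty(m)$ and at most $2$ on $L^1(m)$. By interpolation, the $t$-th term of the sum is at most $\min(1,2^{1-\lfloor t/T\rfloor})$.

\begin{example}\label{ex}
(i) Suppose $\rho\le\kappa\le r\rho$. Then $\mu/r\le P(z,\cdot)\le r\mu$. With \eqref{eq:min}, this gives Assumption~\ref{hyp} for $M=r$ and $T=\lceil r\log4\rceil$. This covers the SBMs with positive connection probabilities considered in \cite{tv}.

(ii) Consider a graph on $N$ vertices whose in- and out-degrees lie in $[D,KD]$. Suppose that $\mu/K\le m\le K\mu$, which is automatic if the graph is undirected, and that $P$ has norm $\sigma<1$ on $L^2_0(m)$. Since $\int v_\phi\,dm\ge(1-\sigma^2)\Var_m(\phi)$, we may take
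\[
\rho=\frac{(1-\sigma^2)D}{KN},\quad r=\frac{K^3}{1-\sigma^2},\quad M=K,\quad \tau=\frac{1+\sigma}{1-\sigma},\quad T=O\Big(\frac{\log (KN)}{1-\sigma}\Big).
\]
\end{example}

Some condition like (c) is unavoidable. If $\Dir(\mathbf 1_S)=0$ and $0<\mu(S)<1$, then $P(z,S)\in\{0,1\}$ for $m$-almost every $z$. Multiplying $\mu$ by different constants on $S$ and $S^c$ then leaves the law of a stationary sample unchanged. This is what happens for bipartite graphs.

\subsection{A linear equation for the population law}

Define
\[
A\phi(x)=\int\kappa(z,x)\big(\phi(x)-P\phi(z)\big)\,m(dz).
\]
The operator $-A$ generates a process that jumps from $x$ to the recruit of a subject who knows $x$.

\begin{proposition}\label{prop:A}
Under Assumption~\ref{hyp}, $A$ is a bounded self-adjoint operator on $L^2(\mu)$, with $\langle\psi,A\phi\rangle=\Dir(\psi,\phi)$. In particular $A1=0$ and $\mu(A\phi)=0$ for all $\phi$. Its spectrum on $L^2_0(\mu)$ lies in $[\rho,b]$, and $\|A\phi\|_\infty\le2b\|\phi\|_\infty$.
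\end{proposition}

\begin{proof}
Since $\kappa(z,x)\mu(dx)=d(z)P(z,dx)$,
\[
\langle\psi,A\phi\rangle=\int m(dz)\,d(z)\int P(z,dx)\,\psi(x)\big(\phi(x)-P\phi(z)\big)=\Dir(\psi,\phi).
\]
Fubini's theorem applies by the Cauchy--Schwarz inequality and the identity
\begin{equation}\label{eq:dP}
\int d\,P(\phi^2)\,dm=\mu(s\phi^2).
\end{equation}
Taking $c=\mu(\phi)$ in \eqref{eq:min} gives $\Dir(\phi)\le b\Var_\mu(\phi)$. The lower bound on the spectrum is (c), and the last claim follows from $s\le b$.
\end{proof}

The symmetry of $A$ does not require that of $\kappa$. This is why directed networks need no separate treatment.

\subsection{Cutting the chain into segments}

A \emph{segment} is a set of consecutive subjects. Consider segments, each starting at least $\ell$ steps after the end of the previous one, the first starting at least $\ell$ steps after the seed. Let $\Po$ be the law under which they are independent stationary pieces of the chain, the ties between them being drawn as in Definition~\ref{def:model}.

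\begin{lemma}\label{lem:cut}
(i) For $k$ segments, the true law of the segments and of the ties between them is within $k\,4^{-\lfloor\ell/T\rfloor}$ of $\Po$ in total variation.

(ii) Let $(X_j)_{j\in J}$ be $B$ consecutive states of the stationary chain. Let $(\zeta_j)_{j\in J}$ be independent given the chain, the conditional law of $\zeta_j$ being a fixed function of $X_j$. Then $\Var(B^{-1}\sum_{j}\zeta_j)\le\tau\,\E[\zeta_j^2]/B$.
\end{lemma}

\begin{proof}
(i) We have $\|P^\ell(z,\cdot)-m\|_\TV\le4^{-\lfloor\ell/T\rfloor}$ for all $z$. Couple the first states of the segments one after the other.
(ii) For $i\ne j$, $\Cov(\zeta_i,\zeta_j)=\Cov(g(X_i),g(X_j))$, where $g(z)=\E[\zeta_j\mid X_j=z]$. This is at most $\E[\zeta_j^2]$ times the norm of $P^{|i-j|}$ on $L^2_0(m)$.
\end{proof}

\section{Estimation by passing weights}\label{sec:algo}

\subsection{The algorithm}

Let $\ell=\ell(n)=T\lceil2\log_2n\rceil$. A \emph{schedule} consists of step sizes $h_1,\dots,h_k>0$ and of positive integers $B_0,\dots,B_k$ such that
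\begin{equation}\label{eq:budget}
1+\sum_{t=0}^k(B_t+\ell)\le n.
\end{equation}
Let $J_t$ be the interval of $B_t$ integers defined by $\min J_0=1+\ell$ and $\min J_t=\max J_{t-1}+1+\ell$. Segment $t$ consists of the recruiters $j\in J_t$ and their recruits $j+1$.

\begin{definition}\label{def:algo}
The estimator is computed in three steps.

\noindent\textbf{Step 1.} Give the weight $1/B_0$ to each recruit $j+1$, $j\in J_0$. Let $\nu_0$ be the resulting empirical measure.

\noindent\textbf{Step 2.} For $t=1,\dots,k$, given $\nu_{t-1}=\sum_iw_i\delta_{X_i}$, perform the \emph{round}
\begin{equation}\label{eq:round}
\nu_t=\nu_{t-1}+\frac{h_t}{B_t}\sum_{j\in J_t}\sum_iw_iY_{ji}\big(\delta_{X_{j+1}}-\delta_{X_i}\big).
\end{equation}

\noindent\textbf{Step 3.} Let $\widehat\vartheta$ be the point of $[0,1]$ nearest to $\nu_k(f)$.
\end{definition}

Weights are attached to the indices of the subjects. They depend only on the ties, they sum to one, and they may be negative. By Lemma~\ref{lem:cut}(i),
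\begin{equation}\label{eq:transfer}
\E(\widehat\vartheta-\vartheta)^2\le\Eo(\nu_k(f)-\vartheta)^2+n^{-3}.
\end{equation}

\begin{theorem}\label{th:finite}
Suppose that Assumption~\ref{hyp} holds, that $n\ge3$ and that $n\ge20\,r\ell\log(Mn)$. There is a schedule, depending only on $(n,\rho,r,M,T,\tau)$, such that for every seed and every trait,
\[
\E(\widehat\vartheta-\vartheta)^2\le V^*_n\Var_\mu(f)+n^{-3},\qquad
V^*_n=\max\Big\{\frac{64r}{n},\ 2M\exp\Big(-\frac{n\rho}{128\tau}\Big)\Big\}.
\]
\end{theorem}

For the graphs of Example~\ref{ex}(ii), with $K$ and $\sigma$ fixed, an error $\varepsilon$ is therefore reached with $O(\varepsilon^{-2}+(N/D)\log(1/\varepsilon))$ subjects, plus a polylogarithmic term in $N$.

\subsection{The effect of one round}

We follow two second moments. The first measures the error. The second measures how concentrated the weights are, which governs the noise coming from the ties.

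\begin{definition}
Let $p$ be a bounded function with $\mu(p)=1$. A random weighted sample $\nu=\sum_iw_i\delta_{X_i}$ with $\sum_iw_i=1$ is \emph{$(p,V)$-accurate} if, for all $\phi\in L^2(\mu)$,
\begin{equation}\label{eq:acc}
\Eo\big(\nu(\phi)-\mu(p\phi)\big)^2\le V\|\phi\|^2
\qquad\text{and}\qquad
\Eo\sum_iw_i^2\phi(X_i)^2\le V\|\phi\|^2 .
\end{equation}
\end{definition}

The left side of the first inequality does not change when a constant is added to $\phi$. It is thus enough to check it for centered $\phi$, and it then holds with $\Var_\mu(\phi)$ in place of $\|\phi\|^2$. We write
\[
\Delta_j\phi=\phi(X_{j+1})-P\phi(X_j).
\]

\begin{lemma}\label{lem:round}
Work under $\Po$. Let $\nu'$ be obtained from $\nu$ by one round, with step size $h$ and a set $J$ of $B$ recruiters. Let $\F$ be generated by the earlier segments and the ties between them. Suppose that $\nu$ is $(p,V)$-accurate, and put $\eta=\sqrt V+\sqrt b\,\|p-1\|_\infty$.

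(i) For every $\phi\in L^2(\mu)$,
\begin{equation}\label{eq:decomp}
\nu'(\phi)=\nu\big((I-hA)\phi\big)+\frac hB\sum_{j\in J}d(X_j)\Delta_j\phi+h\,\xi(\phi),
\end{equation}
where $\Eo[\xi(\phi)\mid\F]=0$ and $\Eo\xi(\phi)^2\le4\tau\eta^2\Dir(\phi)/B$.

(ii) The sample $\nu'$ is $(p',V')$-accurate, where $p'=(I-hA)p$ and
\begin{equation}\label{eq:rec}
V'=\max_{x\in[\rho,b]}\Big\{(1-hx)^2V+\frac{h^2x}{B}\big(2b+8\tau\eta^2\big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: the ties of one recruiter.} Fix $j\in J$ and condition on $X_j=z$. This does not affect $\F$. Write $\kappa_z=\kappa(z,\cdot)$. For $\psi\in L^2(\mu)$, conditioning on $\F$ and using both parts of \eqref{eq:acc},
\begin{align*}
\Eo\Big[\Big(\sum_iw_iY_{ji}\psi(X_i)&-\mu(p\kappa_z\psi)\Big)^2\,\Big|\,X_j=z\Big]\\
&=\Eo\sum_iw_i^2\big(\kappa_z(1-\kappa_z)\psi^2\big)(X_i)+\Eo\big(\nu(\kappa_z\psi)-\mu(p\kappa_z\psi)\big)^2\\
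&\le V\mu\big(\kappa_z(1-\kappa_z)\psi^2\big)+V\mu(\kappa_z^2\psi^2)=V\mu(\kappa_z\psi^2).
\end{align*}
Moreover $|\mu((p-1)\kappa_z\psi)|\le\|p-1\|_\infty\sqrt{b}\,\mu(\kappa_z\psi^2)^{1/2}$, because $\mu(\kappa_z)=d(z)\le b$. Hence
\[
\Eo\Big[\Big(\sum_iw_iY_{ji}\psi(X_i)-\mu(\kappa_z\psi)\Big)^2\,\Big|\,X_j=z\Big]\le\eta^2\mu(\kappa_z\psi^2).
\]
Define
\[
G_j=\sum_iw_iY_{ji},\qquad S_j=\sum_iw_iY_{ji}\big(\phi(X_i)-P\phi(X_j)\big).
\]
Apply the last bound to $\psi=1$, and then to $\psi=\phi-P\phi(z)$, for which $\mu(\kappa_z\psi)=0$ and $\mu(\kappa_z\psi^2)=d(z)v_\phi(z)$. We obtain
\begin{equation}\label{eq:GS}
\Eo\big[(G_j-d(X_j))^2\mid X_j\big]\le\eta^2d(X_j),\qquad \Eo S_j^2\le\eta^2\Dir(\phi).
\end{equation}

\textbf{Step 2: proof of (i).} By \eqref{eq:round}, $\nu'(\phi)-\nu(\phi)=\frac hB\sum_j(G_j\Delta_j\phi-S_j)$. Since $X_j$ has law $m$, we have $\Eo[S_j\mid\F]=\nu(A\phi)$. So \eqref{eq:decomp} holds with
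\[
\xi(\phi)=\frac1B\sum_{j\in J}\big(G_j-d(X_j)\big)\Delta_j\phi-\frac1B\sum_{j\in J}\big(S_j-\Eo[S_j\mid\F]\big).
\]
Given $\F$ and the states and ties of the recruiters up to $j$, the recruit $X_{j+1}$ has law $P(X_j,\cdot)$. The terms of the first sum are therefore martingale differences. By \eqref{eq:GS}, the first average has second moment at most $\eta^2\Dir(\phi)/B$. For the second average, Lemma~\ref{lem:cut}(ii), applied given $\F$, and \eqref{eq:GS} give the bound $\tau\eta^2\Dir(\phi)/B$. As $\tau\ge1$, (i) follows.

\textbf{Step 3: the error.} The average $B^{-1}\sum_jd(X_j)\Delta_j\phi$ is centered given $\F$, and its second moment is $B^{-1}\int d^2v_\phi\,dm\le b\Dir(\phi)/B$. By self-adjointness, $\mu(p'\phi)=\mu(p\,(I-hA)\phi)$, and in particular $\mu(p')=1$. Thus \eqref{eq:decomp} gives
\[
\Eo\big(\nu'(\phi)-\mu(p'\phi)\big)^2\le V\|(I-hA)\phi\|^2+\frac{h^2}B\big(2b+8\tau\eta^2\big)\langle\phi,A\phi\rangle .
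\]
For centered $\phi$ this is at most $V'\|\phi\|^2$, by Proposition~\ref{prop:A} and the spectral theorem.

\textbf{Step 4: the weights.} An old weight $w_i$ becomes $w_i'=w_i(1-\frac hB\sum_jY_{ji})$. Since $\Eo[Y_{ji}\mid\F]=s(X_i)$, Lemma~\ref{lem:cut}(ii) gives
\[
\Eo[(w_i')^2\mid\F]\le w_i^2\Big((1-hs(X_i))^2+\frac{h^2\tau s(X_i)}{B}\Big).
\]
The recruit $j+1$ receives the weight $hG_j/B$. By \eqref{eq:GS}, $\Eo[G_j^2\mid X_j]\le(2b+2\eta^2)d(X_j)$. By \eqref{eq:dP}, the new weights contribute at most $\frac{h^2}B(2b+2\eta^2)\mu(s\phi^2)$ to the second expectation in \eqref{eq:acc}. For $\nu'$, this expectation is therefore at most
\[
\int\phi^2\Big((1-hs)^2V+\frac{h^2s}B\big(\tau V+2b+2\eta^2\big)\Big)d\mu\le V'\|\phi\|^2,
\]
because $\rho\le s\le b$ and $V\le\eta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:finite}}

Put $\gamma=1-1/(2r)$. We first claim that if $\nu$ is $(1,V)$-accurate, then
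\begin{equation}\label{eq:contract}
h=\frac1b,\quad B\ge\max\Big(\frac8V,\frac{32\tau}b\Big)\quad\Longrightarrow\quad\nu'\text{ is }(1,\gamma V)\text{-accurate}.
\end{equation}
Indeed $p'=1$ and $\eta^2=V$. With $y=x/b\in[1/r,1]$, the expression in \eqref{eq:rec} equals
\[
(1-y)^2V+y\Big(\frac2B+\frac{8\tau V}{bB}\Big)\le(1-y)V+\frac{yV}2\le\gamma V.
\]

Take $B_0=1$. Since $m\le M\mu$, the sample $\nu_0$ is $(1,M)$-accurate. Let $k\ge0$ be the smallest integer with $M\gamma^k\le V_n^*$, and set
\[
h_t=\frac1b,\qquad B_t=\Big\lceil\frac{8}{M\gamma^{t-1}}+\frac{32\tau}b\Big\rceil\qquad(1\le t\le k).
\]
By \eqref{eq:contract}, $\nu_k$ is $(1,V_n^*)$-accurate. The theorem then follows from \eqref{eq:transfer}, once \eqref{eq:budget} is checked.

If $k\ge1$, then $M\gamma^{k-1}>V^*_n$ and $M\gamma^k>V^*_n/2$, so that $k\le2r\log(2M/V^*_n)$. In all cases,
\[
\sum_{t=1}^k\frac8{M\gamma^{t-1}}\le\frac{16r}{V^*_n}\le\frac n4,\qquad
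k\,\frac{32\tau}{b}\le2r\,\frac{n\rho}{128\tau}\,\frac{32\tau}{b}=\frac n2,\qquad k\le2r\log(Mn).
\]
The remaining part of the left side of \eqref{eq:budget} is at most $1+(k+1)(\ell+1)\le5r\ell\log(Mn)\le n/4$. \qed

\begin{remark}
The density $\rho$, which involves the size of the population, need not be known to obtain the rate $n^{-1/2}$. Reserve two segments of size about $n/8$, put equal weights on the first, and let $\widehat\rho$ be the average of the $G_j$ over the second. Its conditional mean is $\nu_0(s)\in[\rho,r\rho]$. By Lemma~\ref{lem:cut}(ii) and \eqref{eq:GS}, its expected conditional variance is $O(\rho^2/n+\rho/n^2)$ for fixed $r,M,T$. So if $\lambda\ge1$, Assumption~\ref{hyp} holds with parameters $(\widehat\rho/(2r),4r^2,M,T)$, except on an event of probability $O(1/n)$. Theorem~\ref{th:finite} can then be applied to the second half of the sample.
\end{remark}

\subsection{Subgraph densities}

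The same weights recover the structure of the network. For a simple graph $F$ with $\mathsf v(F)$ vertices and $\mathsf e(F)$ edges, and a symmetric $\kappa$, let
$t(F,\kappa)=\int\prod_{\{a,a'\}\in F}\kappa(x_a,x_{a'})\,d\mu^{\otimes\mathsf v(F)}$.

\begin{corollary}
Suppose that Assumption~\ref{hyp} holds, with $\kappa$ symmetric and $\kappa\le r\rho$. There is $C=C(F,r,M,T)$ such that, if $n\ge C$ and $\lambda\ge C\log n$, some estimator $\widehat t$ based on the ties satisfies
\[
\E\big(\widehat t-t(F,\kappa)\big)^2\le C\rho^{2\mathsf e(F)}\Big(\frac1n+\sum_Hn^{-\mathsf v(H)}\rho^{-\mathsf e(H)}\Big).
\]
The sum runs over the nonempty sets $H$ of edges of $F$, and $\mathsf v(H)$ counts the vertices that they span.
\end{corollary}

This is the usual variance bound for $n$ vertices drawn independently from $\mu$.

\begin{proof}
Let $v=\mathsf v(F)$. Cut the sample into $v$ stretches of $n'=\lfloor n/v\rfloor$ subjects, and run the schedule of Theorem~\ref{th:finite} on each. Under $\Po$ this gives independent samples $\nu^a=\sum_i w^a_i\delta_{X_i}$, which are $(1,V)$-accurate with $V=64r/n'\le1$. Let $\widehat t$ be the projection on $[0,b^{\mathsf e(F)}]$ of
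\[
\sum_{i_1,\dots,i_v}\prod_aw^a_{i_a}\prod_{\{a,a'\}\in F}Y_{i_ai_{a'}} ,
\]
where $Y$ is extended by symmetry. These ties join different stretches, so they were not used for the weights. Write each of them as its conditional mean plus a centered variable. Expand the product according to the set $H$ of centered factors.

The bounds \eqref{eq:acc}, and their consequence $\Eo\nu^a(\phi)^2\le4\|\phi\|^2$, can be applied to one sample at a time. For $H=\emptyset$, replacing each $\nu^a$ by $\mu$ in turn gives a mean square error of at most $v^24^vVb^{2\mathsf e(F)}$. For $H\neq\emptyset$, distinct choices of indices at the vertices of $H$ give orthogonal terms, and each centered factor has variance at most $b$. The second moment is thus at most $4^vV^{\mathsf v(H)}b^{2\mathsf e(F)-\mathsf e(H)}$. Lemma~\ref{lem:cut}(i) concludes the proof.
\end{proof}

\section{Sparse observations: minimax rates}\label{sec:minimax}

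Fix $r>1$, $M\ge r$ and $T\ge1$, and take $\tau=6T$. For $\rho=\rho_n\in(0,1]$, define
\[
R_n=\inf_{\widetilde\vartheta}\ \sup\ \big(\E(\widetilde\vartheta-\vartheta)^2\big)^{1/2}.
\]
The infimum is over all estimators. The supremum is over all networks satisfying Assumption~\ref{hyp} with parameters $(\rho_n,r,M,T)$, all laws of the seed and all traits. Recall $\lambda$ and $\omega$ from \eqref{eq:omega}.

\begin{theorem}\label{th:minimax}
(i) Fix $k\ge1$. If $n\lambda^k\to\infty$, then $\limsup R_n\le\sqrt M\,e^{-k\omega}$. If $n\lambda^k\to0$, then $\liminf R_n\ge\frac14e^{-k\omega}$. Moreover,
\begin{equation}\label{eq:threshold}
R_n\to0\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\frac{\log\lambda}{\log n}\ge0 .
\end{equation}

(ii) If the condition in \eqref{eq:threshold} holds and $\lambda=o(\log n)$, then
\[
\log R_n\sim-\,\omega\,\frac{\log n}{\log(\lambda^{-1}\log n)} .
\]

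(iii) If $\lambda\ge768\,T\log n$, then $R_n\asymp n^{-1/2}$. There is $c=c(r)>0$ such that, if $\lambda\le c\log n$, then $R_n\ge n^{-1/4}$ for all large $n$.
\end{theorem}

The theorem follows from two non-asymptotic bounds. Both use the Chebyshev polynomial $\Ch_k$, defined by $\Ch_k(\cos u)=\cos ku$. Since $\cosh\omega=(r+1)/(r-1)$, the polynomial
\[
U_k(x)=\Ch_k\Big(\frac{r+1-2x}{r-1}\Big)
\]
satisfies $|U_k|\le1$ on $[1,r]$ and $U_k(0)=\cosh(k\omega)$. Its $k$ roots lie in $[1,r]$.

\subsection{Upper bound}

When $\lambda$ is small, the contraction \eqref{eq:contract} is not available. We let the variance grow, and choose the steps that cancel the bias as fast as possible.

\begin{proposition}\label{prop:upper}
Suppose that Assumption~\ref{hyp} holds, that $k\ge1$ and that $(k+1)(\ell+1)\le n/2$. There is a schedule, depending only on $(n,k,\rho,r,T)$, such that
\[
\big(\E(\widehat\vartheta-\vartheta)^2\big)^{1/2}\le\sqrt M\,e^{-k\omega}+M\sqrt{\frac{3\tau k}n}\,\Big[9r^2\Big(1+\frac{64\tau k}\lambda\Big)\Big]^{k/2}+n^{-3/2}.
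\]
\end{proposition}

\begin{proof}
Take all $B_t$ equal to $B=\lfloor(n-1)/(k+1)\rfloor-\ell$. Then \eqref{eq:budget} holds and $B\ge n/(4k)$. Take $h_t=1/(\rho y_t)$, where $y_1,\dots,y_k$ are the roots of $U_k$. By Lemma~\ref{lem:cut}(ii), $\nu_0$ is $(p_0,V_0)$-accurate with $p_0=dm/d\mu$ and $V_0=\tau M/B$. Let $(p_t,V_t)$ be given by Lemma~\ref{lem:round}(ii).

We have $p_k-1=U_k(A/\rho)(p_0-1)/U_k(0)$ and $\|p_0-1\|^2\le M$. Since $\Var_\mu(f)\le1/4$, Proposition~\ref{prop:A} gives
\[
|\mu(p_kf)-\vartheta|\le\frac{\sqrt M}{2\cosh(k\omega)}\le\sqrt M\,e^{-k\omega}.
\]

Next, $h_tb\le r$. Hence $\|p_t-1\|_\infty\le M(1+2r)^t\le M(3r)^t$. For $x\in[\rho,b]$ we also have $|1-h_tx|\le r$ and $h_t^2x\le r^2/b$. In round $t$, $\eta^2\le2V_{t-1}+2bM^2(3r)^{2t-2}$, and \eqref{eq:rec} yields
\[
V_t\le r^2\Big(1+\frac{16\tau}{bB}\Big)V_{t-1}+\frac{2\tau M^2(3r)^{2t}}B .
\]
With $\Gamma=9r^2(1+16\tau/(bB))$, induction gives $V_t\le3\tau M^2\Gamma^t/B$. The root mean square of $\nu_k(f)-\mu(p_kf)$ is at most $\sqrt{V_k}/2$. We conclude with $bB\ge\lambda/(4k)$ and \eqref{eq:transfer}.
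\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Suppose that $r^2\rho\le1$ and $n(11r^2\lambda/k)^k\le1/2$. There are an undirected SBM with $k+1$ classes, satisfying Assumption~\ref{hyp} with parameters $(\rho,r,r,1)$, and two binary traits $f_+,f_-$ with the following property. For a stationary seed, every estimator satisfies
\[
\max_\pm\E_\pm\big|\widetilde\vartheta-\mu(f_\pm)\big|\ge\tfrac14e^{-k\omega}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: the model.} Let $1=x_0<\dots<x_k=r$ be the extremal points of $U_k$ on $[1,r]$, so that $U_k(x_q)=(-1)^q$. The numbers $c_q=\prod_{q'\ne q}x_{q'}/(x_{q'}-x_q)$ have sign $(-1)^q$. By Lagrange interpolation, $\sum_qc_qg(x_q)=g(0)$ for every polynomial $g$ of degree at most $k$. Therefore
\begin{equation}\label{eq:moments}
\sum_qc_q=1,\qquad\sum_qc_qx_q^l=0\quad(1\le l\le k),\qquad\sum_q|c_q|=U_k(0)=\cosh(k\omega).
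\end{equation}
On $\X=\{0,\dots,k\}$, regard $x$ as a function of $q$ and define
\[
\mu_q=\frac{|c_q|}{\cosh(k\omega)},\qquad m_q=\frac{\mu_qx_q}{\mu(x)},\qquad\kappa(q,q')=\frac{\rho\,x_qx_{q'}}{m(x)} .
\]
Then $\kappa\le1$ and $P(q,\cdot)=m\le r\mu$, so the subjects are independent with law $m$. Also $s=\rho x$, and $d=\rho x\,\mu(x)/m(x)\le r\rho$ because $m(x)\ge\mu(x)$. Finally,
\[
\Dir(\phi)=\rho\,\mu(x)\Var_m(\phi)=\rho\min_c\mu\big(x(\phi-c)^2\big)\ge\rho\Var_\mu(\phi).
\]
So Assumption~\ref{hyp} holds. Let $f_+$ be the indicator of the even classes, and $f_-=1-f_+$. By \eqref{eq:moments}, $\mu(f_+)-\mu(f_-)=1/\cosh(k\omega)\ge e^{-k\omega}$.

\textbf{Step 2: the two laws are close.} For $0\le j\le n$, let $\mathbb Q_j$ be the law of the data when the first $j$ subjects report $f_+$ and the others report $f_-$. To compare $\mathbb Q_j$ with $\mathbb Q_{j-1}$, condition on $(X_i)_{i\ne j}$. The data not involving $j$ then have the same law in both cases, and are independent of the report and the ties of $j$. Given also $X_j=q$, the ties involving $j$ have law $\Pi(x_q)$, where
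\[
\Pi(y)=\bigotimes_{i:\,|i-j|\ge2}\big(\delta_0+y\,u_i(\delta_1-\delta_0)\big),\qquad u_i=\frac{\rho\,x_{X_i}}{m(x)}\le r\rho .
\]
Expand this polynomial as $\Pi(y)=\sum_ly^l\Pi_l$. The signed measures $\Pi_l$ satisfy
\[
\|\Pi_l\|_{1}\le\frac{(2\sum_iu_i)^l}{l!}\le\frac{(2r\lambda)^l}{l!}.
\]
The conditional total variation distance between $\mathbb Q_j$ and $\mathbb Q_{j-1}$ equals $\|\sum_q(-1)^qm_q\Pi(x_q)\|_{1}$. Now $\sum_q(-1)^qm_qx_q^l$ is proportional to $\sum_qc_qx_q^{l+1}$, so it vanishes for $l<k$. For every $l$ it is at most $r^l$ in absolute value. Put $\delta=11r^2\lambda/k\le1$. Since $l!\ge(k/e)^l$ for $l\ge k$, and $4e<11$,
\[
\|\mathbb Q_j-\mathbb Q_{j-1}\|_\TV\le\sum_{l\ge k}\frac{(2r^2\lambda)^l}{l!}\le\sum_{l\ge k}(\delta/2)^l\le\delta^k .
\]
Hence $\|\mathbb Q_n-\mathbb Q_0\|_\TV\le n\delta^k\le1/2$. The measure $\mathbb Q_0\wedge\mathbb Q_n$ thus has mass at least $1/2$. Integrating $|\widetilde\vartheta-\mu(f_+)|+|\widetilde\vartheta-\mu(f_-)|\ge e^{-k\omega}$ against it gives the result.
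\end{proof}

\begin{remark}
The same proof applies to the directed kernel $\kappa(q,q')=\rho x_{q'}$. There, only the ties pointing to $j$ depend on $X_j$, and $u_i=\rho$. The function $d$ is constant, so reporting it brings no information. Theorem~\ref{th:minimax} therefore remains true if each subject also reports $d(X_j)$ exactly.
\end{remark}

\subsection{Proof of Theorem~\ref{th:minimax}}

(i) For fixed $k$, the middle term in Proposition~\ref{prop:upper} is $O(n^{-1/2}+(n\lambda^k)^{-1/2})$. This gives the first claim, and Proposition~\ref{prop:lower} gives the second. If the condition in \eqref{eq:threshold} holds, then $n\lambda^k\to\infty$ for every $k$. If it fails, then $n\lambda^k\to0$ along a subsequence for some $k$.

(ii) Let $u=\lambda^{-1}\log n$ and $k_n=\log n/\log u$. The assumptions give $u\to\infty$, $k_n\to\infty$ and $k_n=o(\log n)$. Fix $\varepsilon\in(0,1)$.

For $k=\lfloor(1-\varepsilon)k_n\rfloor$ and large $n$, we have $k/\lambda\le u$. The middle term in Proposition~\ref{prop:upper} is then at most $n^{-\varepsilon/2+o(1)}$. This is negligible compared with $e^{-k\omega}=n^{-o(1)}$. So $\log R_n\le-(1-\varepsilon+o(1))\omega k_n$.

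For $k=\lceil(1+\varepsilon)k_n\rceil$, we have $k/\lambda\ge u/\log u$. Hence
\[
k\log\frac{k}{11r^2\lambda}\ge(1+\varepsilon-o(1))\log n .
\]
Proposition~\ref{prop:lower} applies for large $n$, and $\log R_n\ge-(1+\varepsilon+o(1))\omega k_n$. Let $\varepsilon\to0$.

(iii) If $\lambda\ge768\,T\log n$, then $V_n^*=O(1/n)$ in Theorem~\ref{th:finite}. For the matching lower bound, take $\kappa\equiv\rho$. The ties are then independent of the traits, and the problem contains that of estimating a Bernoulli mean from $n$ independent trials.

For the last claim, take $k=\lceil\log n/(5\omega)\rceil$ and $c=e^{-10\omega}/(55r^2\omega)$. Then $n(11r^2\lambda/k)^k\le ne^{-10\omega k}\le1/n$. Proposition~\ref{prop:lower} gives $R_n\ge\frac14e^{-\omega}n^{-1/5}$ for large $n$. \qed

\section{Efficient estimation}\label{sec:eff}

In this section the space $(\X,\mu)$, the trait, the law of the seed and a bounded kernel $W$ are fixed, and $\kappa=\rho_nW$. Thus $P$ and $m$ do not depend on $n$. We suppose that Assumption~\ref{hyp} holds with parameters $(\rho_n,r,M,T)$, and also that $d\ge\rho_n$. Any kernel with $1\le W\le r$ qualifies, and the dense case is that of a constant $\rho_n$. Define
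\[
\I(\phi,\psi)=\int\Cov_{P(z,\cdot)}(\phi,\psi)\,m(dz),\qquad\I(\phi)=\I(\phi,\phi).
\]
Comparing with $\Dir$, we get $\Var_\mu/r\le\I\le r\Var_\mu$. So there is a unique $\psi_*\in L^2_0(\mu)$ such that
\begin{equation}\label{eq:psi}
\I(\psi_*,\chi)=\Cov_\mu(f,\chi)\qquad\text{for all }\chi\in L^2(\mu).
\end{equation}
Let $\sigma_*^2=\I(\psi_*)$. If $P^*$ is the adjoint of $P$ in $L^2(m)$ and $g=(f-\vartheta)\,d\mu/dm$, then
\begin{equation}\label{eq:sigma}
\sigma_*^2=\big\langle g,(I-P^*P)^{-1}g\big\rangle_{L^2(m)} .
\end{equation}

\begin{theorem}\label{th:eff}
Suppose that $\lambda/\log n\to\infty$.

(i) There is a randomized estimator $\widehat\vartheta_*$, computed from the data and $(\rho_n,r,M,T)$, such that
\[
\sqrt n\,(\widehat\vartheta_*-\vartheta)=\frac1{\sqrt n}\sum_{j=1}^{n-1}\Delta_j\psi_*+o_\P(1)\ \Longrightarrow\ \mathcal N(0,\sigma_*^2).
\]

(ii) For a bounded nonzero $\chi\in L^2_0(\mu)$, let $\E_u$ refer to the network in which $\mu$ is replaced by $\mu_u=(1+u\chi)\mu$. Every sequence of estimators $\widetilde\vartheta_n$, even one that knows $W$ and observes the positions $X_j$, satisfies
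\[
\sup_\chi\ \lim_{c\to\infty}\ \liminf_{n\to\infty}\ \sup_{|u|\le c/\sqrt n}n\,\E_u\big(\widetilde\vartheta_n-\mu_u(f)\big)^2\ge\sigma_*^2 .
\]
Moreover $\widehat\vartheta_*$ is regular: when $u=t/\sqrt n$, the limit law of $\sqrt n(\widehat\vartheta_*-\mu_u(f))$ is still $\mathcal N(0,\sigma_*^2)$.
\end{theorem}

The estimator averages the last rounds of the algorithm. It also discards some ties at random, so that all recruiters have nearly the same influence.

\subsection{Averaging the rounds}

\begin{lemma}\label{lem:avg}
Under Assumption~\ref{hyp}, let $\nu^{(0)}$ be $(1,V)$-accurate. Perform $K$ further rounds with $h=1/b$ and $B\ge\max(8/V,32\tau/b)$, giving $\nu^{(1)},\dots,\nu^{(K)}$. Let $J$ be the set of their $KB$ recruiters, and let $\phi\in L^2_0(\mu)$ solve $A\phi=f-\vartheta$. Then
\[
\Big\|\frac1K\sum_{t=0}^{K-1}\nu^{(t)}(f)-\vartheta-\frac1{KB}\sum_{j\in J}d(X_j)\Delta_j\phi\Big\|_{L^2(\Po)}\le\sqrt{\frac{4\tau V}{KB\rho}}+\frac{2r\sqrt V}K .
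\]
\end{lemma}

\begin{proof}
By \eqref{eq:contract}, every $\nu^{(t)}$ is $(1,V)$-accurate. Summing \eqref{eq:decomp} over the rounds shows that the variable inside the norm equals
\[
\frac1K\sum_{t=1}^K\xi_t(\phi)-\frac bK\big(\nu^{(K)}(\phi)-\nu^{(0)}(\phi)\big).
\]
The $\xi_t(\phi)$ are orthogonal, with second moments at most $4\tau V\Dir(\phi)/B$. It remains to use \eqref{eq:acc}, $\|\phi\|\le1/\rho$ and $\Dir(\phi)\le1/\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:eff}}

Choose integers $K=K_n\to\infty$ with $K\le\log n$ and $K\log n=o(\lambda)$. Put $n'=\lfloor n/(K+2)\rfloor$ and $B=n'-\ell(n')$, so that $KB\sim n$ and $n'\rho/\log n\to\infty$. All the segments below are separated by at least $\ell(n')$ steps. By Lemma~\ref{lem:cut}(i), replacing $\P$ by $\Po$ costs at most $n/(n')^4=o(1)$ in total variation. We work under $\Po$ in Steps 1 to 3, with $n$ large.

\medskip\noindent\textbf{Step 1: a pilot.} Run the schedule of Theorem~\ref{th:finite} on the first $n'$ subjects. This gives a $(1,64r/n')$-accurate sample with weights $w_i^0$. For each subject $j$ of a later segment, let $\widehat d_j$ be the projection of $\sum_iw_i^0Y_{ji}$ on $[\rho,b]$. Set
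\[
a_j=\frac\rho{\widehat d_j}\in[1/r,1],\qquad\beta_j=\frac{d(X_j)}{\widehat d_j}\in[1/r,r].
\]
The marks $a_j$ are observable. By \eqref{eq:GS},
\begin{equation}\label{eq:beta}
\Eo(\beta_j-1)^2\le\frac{64r^2}{n'\rho}=:\varepsilon_n\to0 .
\end{equation}

\medskip\noindent\textbf{Step 2: thinning.} Keep each tie $Y_{ji}$ between later subjects independently with probability $a_j$. Condition on the pilot, and let $\Theta(x,da)$ be the law of $a_j$ given $X_j=x$. The pairs $(X_j,a_j)$ and the thinned ties have the law $\Po$ associated with the directed network
\[
\widetilde\mu(dx,da)=\mu(dx)\Theta(x,da),\qquad\widetilde\kappa\big((z,a),(x,a')\big)=a\,\kappa(z,x).
\]
Indeed the factor $a$ cancels in the transition kernel, which is $P(z,dx)\Theta(x,da')$.

This network satisfies Assumption~\ref{hyp} with parameters $(\rho/r,r^2,M,T)$. Conditions (a) and (b) follow from $1/r\le a\le1$. For (c), let $\bar\psi(x)$ and $\Var_\Theta\psi(x)$ be the mean and the variance of $\psi(x,\cdot)$ under $\Theta(x,\cdot)$. By \eqref{eq:min},
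\[
\widetilde\Dir(\psi)\ge\frac1r\Big(\Dir(\bar\psi)+\mu\big(s\Var_\Theta\psi\big)\Big)\ge\frac\rho r\Var_{\widetilde\mu}(\psi).
\]

Using the thinned ties and these parameters, run the schedule of Theorem~\ref{th:finite} on the next $n'$ subjects. This gives a $(1,V)$-accurate sample $\nu^{(0)}$ with $V=64r^2/n'$. Then perform the $K$ rounds of Lemma~\ref{lem:avg}, which use at most $Kn'$ more subjects, and set
\[
\widehat\vartheta_*=\frac1K\sum_{t=0}^{K-1}\nu^{(t)}(f).
\]
The self-adjoint operator $\widetilde A$ preserves the functions that do not depend on the mark. So $\psi_n=\rho\,\widetilde A^{-1}(f-\vartheta)$ is such a function. Lemma~\ref{lem:avg} gives, uniformly in the pilot,
\begin{equation}\label{eq:lin}
\Big\|\widehat\vartheta_*-\vartheta-\frac1{KB}\sum_{j\in J}\beta_j\Delta_j\psi_n\Big\|_{L^2(\Po)}
=O\Big(\sqrt{\frac K{n\lambda}}+\frac1{\sqrt{nK}}\Big)=o(n^{-1/2}).
\end{equation}

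\medskip\noindent\textbf{Step 3: the influence function.} Let $\bar\beta(z)$ be the mean of $\beta_j$ given the pilot and $X_j=z$. The definition of $\psi_n$ reads
\[
\int\bar\beta(z)\Cov_{P(z,\cdot)}(\psi_n,\chi)\,m(dz)=\Cov_\mu(f,\chi)\qquad\text{for all }\chi\in L^2(\mu) .
\]
Compare this with \eqref{eq:psi} for $\chi=\psi_n-\psi_*$:
\[
\frac1r\I(\chi)\le\int\bar\beta\,v_\chi\,dm=\int(1-\bar\beta(z))\Cov_{P(z,\cdot)}(\psi_*,\chi)\,m(dz).
\]
Since $P(z,\cdot)\le\|W\|_\infty\mu$, the function $v_{\psi_*}$ is bounded by a constant $C_*$. The Cauchy--Schwarz inequality and \eqref{eq:beta} give $\Eo\I(\psi_n-\psi_*)\le r^2C_*\varepsilon_n$. The variables
\[
\beta_j\Delta_j\psi_n-\Delta_j\psi_*=\beta_j\Delta_j(\psi_n-\psi_*)+(\beta_j-1)\Delta_j\psi_*
\]
are thus martingale differences with second moments at most $2(r^4+1)C_*\varepsilon_n$. Hence \eqref{eq:lin} remains true with $\Delta_j\psi_*$ in place of $\beta_j\Delta_j\psi_n$.

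\medskip\noindent\textbf{Step 4: proof of (i).} The last approximation holds in probability under $\P$. Under $\P$, the $\Delta_j\psi_*$ are martingale differences with variances at most $C_*$. So the $o(n)$ indices outside $J$ contribute $o_\P(\sqrt n)$ to their sum, which proves the expansion. By the ergodic theorem, $n^{-1}\sum_jv_{\psi_*}(X_j)\to\sigma_*^2$. The bound $P(z,\cdot)\le\|W\|_\infty\mu$ gives Lindeberg's condition. The martingale central limit theorem \cite[Corollary 3.1]{hh} concludes.

\medskip\noindent\textbf{Step 5: proof of (ii).} Under $\mu_u$, the transition kernel is $P(z,dy)(1+u\chi(y))/(1+uP\chi(z))$, and the law of the ties given the positions is unchanged. For $u=t/\sqrt n$, the log-likelihood ratio of the positions and the ties is
\[
\sum_{j=1}^{n-1}\log\frac{1+u\chi(X_{j+1})}{1+uP\chi(X_j)}=\frac t{\sqrt n}\sum_{j=1}^{n-1}\Delta_j\chi-\frac{t^2}2\I(\chi)+o_\P(1).
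\]
Here we used Taylor's formula, the ergodic theorem and $m(\chi^2)-m((P\chi)^2)=\I(\chi)$. The model is thus locally asymptotically normal with information $\I(\chi)$. By \eqref{eq:psi}, $\mu_u(f)=\vartheta+u\,\I(\psi_*,\chi)$.

In such a model, the local asymptotic minimax theorem \cite[Theorem 3.11.5]{vw} bounds the local quadratic risk of a linear parameter from below by its squared slope divided by the information. This bound is $\I(\psi_*,\chi)^2/\I(\chi)$. Bounded functions are dense in $L^2_0(\mu)$, so its supremum over $\chi$ is $\sigma_*^2$. Finally, by Le Cam's third lemma, the limit law in (i) is shifted under $\mu_{t/\sqrt n}$ by $t\,\I(\psi_*,\chi)=\sqrt n(\mu_u(f)-\vartheta)$. This is the claimed regularity. \qed

\subsection{Comparison with the Volz--Heckathorn estimator}

Let $W$ be symmetric, so that $P^*=P$ and $m(dx)$ is proportional to $d(x)\mu(dx)$. With exact degrees, the Volz--Heckathorn estimator is $\sum_j(f/d)(X_j)\big/\sum_j(1/d)(X_j)$. By the central limit theorem for Markov chains, its asymptotic variance is
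\[
\sigma^2_{\rm VH}=\big\langle g,(I+P)(I-P)^{-1}g\big\rangle_{L^2(m)} .
\]
On an eigenfunction with eigenvalue $x$, this is $(1+x)^2$ times \eqref{eq:sigma}. If $W$ is positive semidefinite, which is a form of homophily, then so is $P$, and
\[
\tfrac14\sigma^2_{\rm VH}\le\sigma_*^2\le\sigma^2_{\rm VH}.
\]
The factor $4$ is approached when $g$ follows a strong bottleneck of the network. For negative eigenvalues the order is reversed. This is compatible with Theorem~\ref{th:eff}(ii), since degrees are not part of our data.

\begin{example}
Take the SBM with two classes simulated in \cite{tv}. Its proportions are $(2/3,1/3)$, and its connection probabilities are $\pi_{11}=0.7$, $\pi_{12}=0.4$, $\pi_{22}=0.8$. Let $f$ be the indicator of the first class. Then $m=(9/13,4/13)$, the second eigenvalue of $P$ is $5/18$, and $m(g^2)=169/729$. Hence
\[
\sigma_*^2=\frac{52}{207}\approx0.251,\qquad\sigma_{\rm VH}^2=\frac{299}{729}\approx0.410 .
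\]
Independent sampling from the population would give $2/9\approx0.222$.
\end{example}

\section{Conclusion}

The ties inside a chain-referral sample can replace both the degree reports and the assumption of reciprocity. Their number $\lambda$ per subject has two critical orders.
\begin{itemize}
\item At $\lambda=n^{-o(1)}$, consistent estimation becomes possible.
\item At $\lambda\asymp\log n$, the parametric rate is reached. Beyond it, knowing the kernel and the latent positions would not even reduce the asymptotic variance.
\end{itemize}
Several questions are not settled here. We have not determined the exact exponent of $R_n$ when $\lambda/\log n$ tends to a small positive constant. The schedules require bounds on the parameters of Assumption~\ref{hyp}, and their constants were chosen for short proofs rather than for practical use. Finally, as in \cite{ar1,tv}, recruitment follows a single Markov chain. Branching referrals, and sampling without replacement in a small population, call for further arguments.

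\end{document}
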